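# Rigidity of partitioned max-affine estimators for convex regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the partitioned least squares estimator for convex regression, which groups $n$ samples into $K\to\infty$ random Voronoi cells and fits a max-affine function with one hyperplane per cell. In every dimension $d\ge2$, the estimator is proved to be consistent for all bounded, Lipschitz, convex targets if and only if $K/n\to1$. If $K/n\to0$, which includes the recommended choice of $K$, it converges to the best approximation of the target by a paraboloid $a\|x\|^2+b^\top x+c$. A target whose Hessian has condition number $\kappa\in(1,2]$ can be learned up to a critical cell size of exact order $1/(\kappa-1)$. The proofs rest on a new rigidity theorem for random Voronoi partitions.

## 1 INTRODUCTION

In convex regression one estimates a convex function on a subset of $\mathbb R^d$ from $n$ noisy samples. Balázs et al. (2015) proved that least squares over maxima of $K=\lceil n^{d/(d+4)}\rceil$ affine functions attains the minimax rate up to a logarithmic factor. Computing this estimator involves a search over partitions of the data. They therefore proposed a shortcut: draw $K$ data points at random, form their Voronoi partition, and solve the quadratic program in which each hyperplane must be the maximal one on its own cell. This *partitioned least squares estimator* (PLSE) was competitive in their experiments, and they suggested it as a possible starting point for an efficient optimal method.

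Since then, least squares with $n$ hyperplanes has been shown to be suboptimal for $d\ge5$ (Kur et al., 2024), and a different polynomial-time estimator has been shown to be near-optimal (Kur and Putterman, 2022). Voronoi-based estimators that relax the constraints between cells achieve the slower rate of Lipschitz regression (Balázs, 2022, 2026). To our knowledge, the PLSE itself has not been analyzed, apart from the case $K=n$, where it is ordinary convex least squares. We ask: *which convex functions can a random Voronoi partition represent in the limit?*

The answer is that it represents very few. If the number of points per cell diverges, however slowly, only $d+2$ of the $(d+1)K$ parameters survive, and the PLSE turns into a parametric estimator of a paraboloid (Theorem 4.1). Even $K=\lceil0.99n\rceil$ cells do not give consistency for all convex targets, whereas $K=n-o(n)$ cells do. For nearly isotropic targets we determine the critical cell size up to a constant factor (Section 4.3). In particular, the PLSE is consistent on one of the two test problems of Balázs et al. (2015) and inconsistent on the other (Section 5).

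The negative results follow from a geometric theorem on the slopes of all max-affine functions that respect the partition (Section 3). The positive results come from a construction that makes the target locally isotropic wherever the partition requires it (Section 4.1).

## 2 PARTITIONED LEAST SQUARES

Let $d\ge2$, and let $\mathbb X\subset\mathbb R^d$ be a compact axis-parallel box with nonempty interior. We write $\|\cdot\|$ for the Euclidean norm and $\mathsf B(x,r)$ for an open ball. A set is *$\delta$-dense* if every point of $\mathbb X$ is within distance $\delta$ of it. For $B,L>0$, let $\mathcal C$ be the class of convex functions on $\mathbb X$ with $\|f\|_\infty\le B$ and $|f(x)-f(y)|\le L\|x-y\|_1$.

The data $(X_i,Y_i)_{i\le n}$ are independent copies of $(X,Y)\sim\mu$. We assume that $X$ has a density $p$ on $\mathbb X$ with $0<p_-\le p\le p_+<\infty$, that $\mathbb E[Y^2]<\infty$, and that the regression function $f_*$ lies in $\mathcal C$. Put $\|f\|_\mu^2\doteq\mathbb E[f(X)^2]$. An estimator $f_n$ is *consistent* if $\mathbb E\|f_n-f_*\|_\mu^2\to0$. The positive constants $c,C$ may change from line to line. They depend only on $\mathbb X$ and $p_\pm$, and in Section 4 also on $B$, $L$ and $\mathbb E[Y^2]$.

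Throughout, $K=K_n\le n$ tends to infinity. Draw $K$ of the $X_i$ uniformly without replacement, and call them the *centers* $Z_1,\dots,Z_K$. The other $X_i$ are *satellites*, and

$$\lambda_n\doteq(n-K)/K$$

is the average number of satellites per cell. The cell $C_k$ consists of the data points whose nearest center is $Z_k$. Affine functions $\ell_1,\dots,\ell_K$, with slopes $g_1,\dots,g_K$, are *compatible* if

$$\ell_k(x)\ge\ell_l(x)\qquad\text{for all }k,l\text{ and all }x\in C_k.$$

In that case $h=\max_k\ell_k$ equals $\ell_k$ on the convex hull of $C_k$. Let $\mathcal F_n$ be the set of such functions $h$ with $\|g_k\|_\infty\le L$ for all $k$, $h\le B$ on $\mathbb X$, and $h\ge-B$ at the centroid of each cell. The PLSE of Balázs et al. (2015, Equation 4) is

$$f_n\doteq\max\{-B,\hat f_n\},\qquad \hat f_n\in\operatorname*{argmin}_{h\in\mathcal F_n}\frac1n\sum_{i=1}^n|h(X_i)-Y_i|^2,$$

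where any measurable choice of minimizer is allowed. All these functions lie in a fixed class that is compact in the supremum norm. If the centers are $\delta$-dense, the centroids are $2\delta$-dense, and so

$$h\ge-B-C\delta\ \text{ for all }h\in\mathcal F_n,\qquad \|f_n-\hat f_n\|_\infty\le C\delta.\tag{1}$$

We will need a condition number for nonsmooth functions. For $v\ne0$ and $s\ge0$, define the closed convex cone

$$\Gamma_s(v)\doteq\{av+w:\ a\ge0,\ w\perp v,\ \|w\|\le sa\|v\|\}.$$

A pair $(x,y)$ is *$s$-aligned* for a vector field $u$ if $x=y$ or $u(y)-u(x)\in\Gamma_s(y-x)$. Alignment is *additive*: if $z\in[x,y]$ and both $(x,z)$ and $(z,y)$ are $s$-aligned, then so is $(x,y)$.

For a convex $f$, let $\kappa(f)$ be the least $\kappa\ge1$ such that all pairs of interior differentiability points are $\frac{\kappa-1}{2\sqrt\kappa}$-aligned for $\nabla f$. If there is no such number, put $\kappa(f)=\infty$. For $f\in C^2$, the Kantorovich inequality and its equality case show that $\kappa(f)\le\kappa$ holds exactly when, at every point, the largest eigenvalue of $\nabla^2f$ is at most $\kappa$ times the smallest. The gradients with finite $\kappa(f)$ are $\delta$-monotone in the sense of Kovalev (2007). Put

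$$\mathcal Q_\kappa\doteq\{f\in\mathcal C:\kappa(f)\le\kappa\},\qquad 1\le\kappa\le\infty.$$

Suppose that convex functions $h_n$ converge to $f$, and that $x_n$ converges to an interior point $x$ where $f$ is differentiable. Then (Rockafellar, 1970, Theorem 24.5)

$$\text{any subgradients of }h_n\text{ at }x_n\text{ converge to }\nabla f(x).\tag{2}$$

Hence each $\mathcal Q_\kappa$ is compact. By a *paraboloid* we always mean a function $\frac a2\|x\|^2+b^\top x+b_0$ with $a\ge0$.

## 3 RIGIDITY OF RANDOM VORONOI PARTITIONS

Suppose first that the regions of linearity of $h$ are exactly the Voronoi regions. Then $g_k-g_l$ is parallel to $Z_k-Z_l$ along every Delaunay edge. Triangles with parallel sides are homothetic, so $g_k=aZ_k+b$ for all $k$. This is the classical uniqueness of the orthogonal dual of a simple cell complex (see Aurenhammer, 1987).

The PLSE imposes its constraints only at the data, so each facet can move and tilt. Small facets may not be held in place at all, and the curvature of $h$ could concentrate there. The next result shows that this freedom does not accumulate.

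**Theorem 3.1.** *There is a constant $C_1$, depending only on $\mathbb X$ and $p_\pm$, such that the following holds with $\bar s(\lambda)\doteq C_1\max\{\lambda^{-1},\lambda^{-(d+2)}\}$. Suppose that $\liminf\lambda_n>0$. Then there are numbers $\delta_n=K^{-1/d+o(1)}$ such that, for all large $n$ and with probability at least $1-1/K$, some $\delta_n$-dense set $\mathcal S$ of centers satisfies*

$$g_k-g_l\in\Gamma_{\bar s(\lambda_n)}(Z_k-Z_l)$$

*for all distinct $Z_k,Z_l\in\mathcal S$ and all compatible families.*

*Proof.* See Appendices A.1–A.3. □

We may and do take $\delta_n\ge K^{-1/d}$. Lemma 4.3 will show that the order $1/\lambda$ cannot be improved for large $\lambda$.

The closest earlier result we know is that of Choné and Le Meur (2001). They found that limits of convex piecewise linear functions on regular triangulations satisfy additional sign conditions on their second derivatives; see also Le Meur (2013) and Mérigot and Oudet (2014). That obstruction comes from the restricted set of edge directions. A random Voronoi partition has facets in all directions, and its obstruction is nevertheless much stronger. A result of similar flavor, for circle packings of random Delaunay triangulations, is due to Ivrii and Markovic (2019).

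## 4 CONVEX REGRESSION

We first describe which functions $\mathcal F_n$ can approximate, and then turn to the risk of the PLSE.

### 4.1 Approximation results

The first lemma is deterministic, and it is also used in the proof of Theorem 3.1.

**Lemma 4.1.** *Let $\mathcal S\subset\mathbb R^d$ have diameter at most $\Delta$ and contain the vertices of a triangle of area at least $\theta>0$. Suppose that all pairs in $\mathcal S$ are $s$-aligned for $u$ and satisfy $\|u(x)-u(y)\|\le\omega$. Then there are $a\in[0,C'\omega]$ and $b\in\mathbb R^d$ with*

$$\|u(x)-ax-b\|\le C's\omega\qquad\text{for all }x\in\mathcal S,$$

*where $C'$ depends only on $\Delta$ and $\theta$.*

*Proof.* For distinct $x,y$, write $u(x)-u(y)=a_{xy}(x-y)+e_{xy}$ with $0\le a_{xy}\le\omega/\|x-y\|$ and $\|e_{xy}\|\le s\omega$. Let $x_0,x_1,x_2$ be the vertices of the triangle, and put $a\doteq a_{x_1x_2}$. Summing around the triangle gives

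$$\|(a_{x_0x_1}-a)(x_1-x_0)-(a_{x_0x_2}-a)(x_2-x_0)\|\le3s\omega.$$

Both coefficients are therefore $O(s\omega)$. Choose $b$ so that $\tilde u(x)\doteq u(x)-ax-b$ vanishes at $x_0$. Then $\tilde u(x_i)=O(s\omega)$ for all three vertices. Consequently, for every $x\in\mathcal S$ and every $i$, the vector $\tilde u(x)$ is within $O(s\omega)$ of $\mathbb R(x-x_i)$.

If $\tilde u(x)\ne0$, some vertex $x_i$ is at distance at least $\theta/(2\Delta)$ from the line $x+\mathbb R\tilde u(x)$. The sine of the angle between $\tilde u(x)$ and $x-x_i$ is then at least $\theta/(2\Delta^2)$, which gives $\tilde u(x)=O(s\omega)$. □

Taking $s=0$ shows that $\mathcal Q_1$ is the set of paraboloids in $\mathcal C$. When the cells are large, the whole feasible set is close to it.

**Lemma 4.2.** *Suppose that $\lambda_n\ge1$, and put $\varepsilon_n\doteq K/n+\delta_n$. For large $n$, on the event of Theorem 3.1, the Hausdorff distance between $\mathcal F_n$ and $\mathcal Q_1$ in the supremum norm is at most $C\varepsilon_n$.*

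*Proof.* Let $h\in\mathcal F_n$. Since $1/\lambda_n\le2K/n$, Lemma 4.1 gives a paraboloid $P$ with $a\le C$ and $\|g_k-\nabla P(Z_k)\|\le CK/n$ on $\mathcal S$. For $Z_k,Z_l\in\mathcal S$ at distance at most $3\delta_n$, convexity of $h$ yields

$$(h-P)(Z_l)-(h-P)(Z_k)\ge(g_k-\nabla P(Z_k))^\top(Z_l-Z_k)-\tfrac a2\|Z_l-Z_k\|^2\ge-C\varepsilon_n\delta_n.$$

Any two points of $\mathcal S$ are joined by at most $C/\delta_n$ such steps, and $h-P$ is $C$-Lipschitz. After adjusting the constant term of $P$, we get $\|h-P\|_\infty\le C\varepsilon_n$. On $\mathbb X$ we also have $\|\nabla P\|_\infty\le L+C\varepsilon_n$ and, by (1), $|P|\le B+C\varepsilon_n$. Thus $P/(1+C\varepsilon_n)\in\mathcal Q_1$.

Conversely, the tangent planes of $P\in\mathcal Q_1$ at the centers are $\ell_k(x)=P(x)-\frac a2\|x-Z_k\|^2$, so they are compatible. Their maximum $h$ satisfies $P-C\delta_n^2\le h\le P$, and $h/(1+C\delta_n^2)\in\mathcal F_n$. □

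Cells of bounded average size leave room for anisotropy. For a sufficiently small $c_0>0$, depending only on $\mathbb X$ and $p_\pm$, define

$$\underline\kappa(\lambda)\doteq1+\min\big\{c_0/\lambda,\ (c_0/\lambda)^{1/(2d+1)}\big\}.$$

**Lemma 4.3.** *Let $\lambda\in(0,\infty)$, and suppose that $\lambda_n\le2\lambda$ for all large $n$. Then, for every $f\in\mathcal Q_{\underline\kappa(\lambda)}$,*

$$\inf_{h\in\mathcal F_n}\|h-f\|_\infty\to0\quad\text{in probability.}$$

*Moreover, $\bigcup_{\kappa<\infty}\mathcal Q_\kappa$ is dense in $\mathcal C$.*

*Proof.* See Appendix A.4. □

The tangent planes of $f$ itself will not do here, because they can violate the constraints at a positive fraction of the satellites. The proof modifies $f$ near all such satellites before taking tangent planes.

### 4.2 Estimators with large cells

Let $P_*$ be the projection of $f_*$ onto the compact convex set $\mathcal Q_1$ with respect to $\|\cdot\|_\mu$.

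**Theorem 4.1.** *If $K/n\to0$, then with $\varepsilon_n=K/n+K^{-1/d+o(1)}$,*

$$\mathbb E\|f_n-P_*\|_\mu^2=O(\varepsilon_n),\qquad \mathbb E\|f_n-f_*\|_\mu^2=\|P_*-f_*\|_\mu^2+O(\varepsilon_n).$$

*Proof.* Let $\mathcal R(f)\doteq\mathbb E|f(X)-Y|^2$, and let $\mathcal R_n$ be its empirical version. Let $P_n\in\mathcal Q_1$ be nearest to $\hat f_n$ in the supremum norm. On the event of Theorem 3.1, Lemma 4.2 and (1) give $\|f_n-P_n\|_\infty\le C\varepsilon_n$. Comparing $\hat f_n$ with an element of $\mathcal F_n$ within $C\varepsilon_n$ of $P_*$, we also get

$$\mathcal R_n(P_n)\le\mathcal R_n(P_*)+C\varepsilon_n\Big(1+\frac1n\sum_i|Y_i|\Big).$$

For $P\in\mathcal Q_1$, the quantity $(\mathcal R-\mathcal R_n)(P)-(\mathcal R-\mathcal R_n)(P_*)$ is a linear combination, with bounded coefficients, of a fixed finite set of centered sample means of finite variance. Its supremum over $\mathcal Q_1$ therefore has expectation $O(n^{-1/2})$. Both $n^{-1/2}$ and the failure probability $1/K$ are at most $\delta_n$. Hence $\mathbb E[\mathcal R(P_n)-\mathcal R(P_*)]=O(\varepsilon_n)$. Both claims now follow from the projection inequality

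$$\|P_n-P_*\|_\mu^2\le\|P_n-f_*\|_\mu^2-\|P_*-f_*\|_\mu^2=\mathcal R(P_n)-\mathcal R(P_*).\qquad\square$$

For $K=\lceil n^{d/(d+4)}\rceil$ we have $\varepsilon_n=n^{-1/(d+4)+o(1)}$, and the PLSE is consistent if and only if $f_*$ is a paraboloid. This holds even for noiseless data.

### 4.3 The consistency threshold

For a sufficiently large $C_0$, depending only on $\mathbb X$ and $p_\pm$, define

$$\bar\kappa(\lambda)\doteq1+\max\big\{C_0/\lambda,\ (C_0/\lambda)^{2d+4}\big\}.$$

Both $\underline\kappa$ and $\bar\kappa$ equal $\infty$ at $\lambda=0$ and $1$ at $\lambda=\infty$.

**Theorem 4.2.** *If $\lambda_n\to\lambda\in[0,\infty]$, then*

$$\min_{f\in\mathcal Q_{\bar\kappa(\lambda)}}\|f-f_*\|_\mu^2\le\liminf_{n\to\infty}\mathbb E\|f_n-f_*\|_\mu^2\le\limsup_{n\to\infty}\mathbb E\|f_n-f_*\|_\mu^2\le\min_{f\in\mathcal Q_{\underline\kappa(\lambda)}}\|f-f_*\|_\mu^2.$$

*Proof.* Theorem 4.1 covers $\lambda=\infty$, and the lower bound is trivial for $\lambda=0$.

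For the lower bound with $0<\lambda<\infty$, take any sequence of configurations in the events of Theorem 3.1 and any $h_n\in\mathcal F_n$. Every subsequential limit $f$ of $h_n$ lies in $\mathcal C$ by (1). Approximating differentiability points of $f$ by points of $\mathcal S$ and using (2), we see that all their pairs are $\bar s(\lambda)$-aligned for $\nabla f$.

The relation $s=\frac{\kappa-1}{2\sqrt\kappa}$ implies $\kappa-1\le2s+4s^2$. So $f\in\mathcal Q_{\bar\kappa(\lambda)}$ if $C_0$ is large enough. By compactness and (1), the distance from $f_n$ to $\mathcal Q_{\bar\kappa(\lambda)}$ tends to zero in probability, which proves the lower bound.

For the upper bound, let $f$ be any function to which Lemma 4.3 applies. The uniform law of large numbers holds on classes that are compact in the supremum norm, so $\mathcal R(\hat f_n)\le\mathcal R(f)+o_{\mathbb P}(1)$. The centers become dense in probability, so (1) and bounded convergence give $\limsup\mathbb E\|f_n-f_*\|_\mu^2\le\|f-f_*\|_\mu^2$. This settles $\lambda>0$. If $\lambda_n\to0$, Lemma 4.3 applies to every $f\in\mathcal C$ with $\kappa(f)<\infty$, and these functions are dense. □

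Applying the theorem along subsequences gives the following criteria.

**Corollary 4.1.**

*(a) If $K/n\to1$, the PLSE is consistent for every $f_*\in\mathcal C$. If $\kappa(f_*)=\infty$, it is consistent only if $K/n\to1$.*

*(b) Let $1<\kappa(f_*)\le2$. The PLSE is consistent if $\limsup\lambda_n\le c_0/(\kappa(f_*)-1)$, and inconsistent if $\limsup\lambda_n>C_0/(\kappa(f_*)-1)$.*

## 5 EXAMPLES

Balázs et al. (2015) tested the PLSE with $K=\lceil n^{d/(d+4)}\rceil$, a uniform design on $[-2,2]^d$, and the "full quadratic" and "half quadratic" targets

$$f_*^{\rm f}(x)=-B+\frac{B\|x\|^2}{2d},\qquad f_*^{\rm h}(x)=-B+\frac{B\|(x)_+\|^2}{2d}.$$

Both lie in $\mathcal C$ if $L\ge2B/d$. The first is a paraboloid, so it belongs to the only family on which this estimator is consistent.

For the second, write $(t)_+^2=t^2/2+3t/4+r(t)$ with $r(t)=t|t|/2-3t/4$. Under the uniform law on $[-2,2]$, the function $r$ is orthogonal to $1,t,t^2$ and has second moment $1/20$. Thus $\sum_jr(x_j)$ is orthogonal to all paraboloids, and Theorem 4.1 gives

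$$\lim_{n\to\infty}\mathbb E\|f_n-f_*^{\rm h}\|_\mu^2\ge\frac{B^2}{80d}.$$

This lower bound is $0.1$ for the values $B=d=8$ used in those experiments. Our constants depend on $d$, so we make no claim about the sample size at which the limit becomes visible.

The Hessian of $f_*^{\rm h}$ has rank one on an open set, so $\kappa(f_*^{\rm h})=\infty$. Consistency on this problem therefore requires $K=n-o(n)$. The same is true of every max-affine target that is not affine on $\mathbb X$, even one with only two pieces.

## 6 CONCLUSIONS

We have determined when max-affine least squares on a random Voronoi partition is consistent, and what it converges to when the cells are large. No choice of $K$ makes the method consistent for all convex targets while saving a fixed fraction of the hyperplanes. Some change to the method, such as the relaxed constraints of Balázs (2022, 2026), is therefore necessary.

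Two questions remain. Our bounds on the attainable anisotropy $\kappa-1$ match up to constants for $\lambda\ge1$, but their exponents differ as $\lambda\to0$. Also, for $0<\lambda<\infty$ we enclose the limit of $\mathcal F_n$ between two classes without identifying it. In the plane we conjecture that it equals $\mathcal Q_\kappa$ for a single $\kappa$ depending on $\lambda$.

## A Appendix

### A.1 Sparse defects

Both proofs use the following Poisson model. Its parameters $t\ge1$ and $m\ge100$ will stay bounded as $n\to\infty$. Dilate space by $\Lambda\doteq(K/t)^{1/d}$, and put $\Omega\doteq\Lambda\mathbb X$. Dilation preserves compatibility and alignment. Let the centers and the satellites be independent Poisson processes on $\Omega$, with intensities $tp(x/\Lambda)$ and $\lambda'tp(x/\Lambda)$.

Conditionally on there being exactly $K$ centers, the centers have their original law. The Poisson satellites can be taken as the first $N\sim\mathrm{Poisson}(\lambda'K)$ terms of an i.i.d. sequence whose first $n-K$ terms are the original satellites. Removing satellites preserves compatibility, which will let us pass between the two models.

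A *site* is a point of $\mathbb Z^d$ within distance $\sqrt d$ of $\Omega$. There are at most $CK$ sites. Suppose that some rule declares each site $z$ *defective* or not, using only the Poisson points in $\mathsf B(z,5d)$. We sort the defects by scale, using the island decomposition of Durand et al. (2012), which goes back to Gács. Put

$$r_0\doteq10d,\quad m_j\doteq2^jm,\quad\rho_j\doteq m_jr_j,\quad R_j\doteq m_j^2r_j,\quad r_{j+1}\doteq4R_j.$$

Let $\mathcal D_0$ be the set of defective sites, and let

$$\mathcal D_{j+1}\doteq\{x\in\mathcal D_j:\ r_j<\|x-y\|\le R_j\text{ for some }y\in\mathcal D_j\}.$$

Let $\mathcal I_j$ be a maximal subset of $\mathcal D_j\setminus\mathcal D_{j+1}$ with pairwise distances greater than $r_j$. These definitions give two properties.

* **(I1)** Distinct points of $\mathcal I_j$ are more than $R_j$ apart.
* **(I2)** Each point of $\mathcal D_j$ either is within $r_j$ of $\mathcal I_j$, or lies in $\mathcal D_{j+1}$ and is more than $R_j$ away from $\mathcal I_j$.

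Set $J\doteq\lceil\log_2(3\ln K)\rceil$. Then $r_J=r_0(4m^2)^J2^{J(J-1)}=K^{o(1)}$.

**Lemma A.1.** *There is $c_d>0$, depending only on $d$, with the following property. If each site is defective with probability at most $c_dm^{-4d}$, then, conditionally on there being exactly $K$ centers, $\mathcal D_J=\emptyset$ with probability at least $1-CK^{-3/2}$.*

*Proof.* By induction, the event $z\in\mathcal D_j$ depends only on the points in $\mathsf B(z,r_j/2)$. Hence $q_j\doteq\max_z\mathbb P\{z\in\mathcal D_j\}$ satisfies $q_{j+1}\le(3R_j)^dq_j^2$. Since $\ln(3R_j)=2(j+1)\ln m+O_d((j+1)^2)$,

$$2^{-J}\ln q_J\le\ln q_0+d\sum_{j\ge0}2^{-j-1}\ln(3R_j)\le\ln q_0+4d\ln m+O_d(1).$$

For small $c_d$ this is at most $-1$, so $q_J\le K^{-3}$. Take a union bound over the sites, and divide by the probability of having exactly $K$ centers, which is at least $1/(e\sqrt K)$. □

### A.2 Propagation of alignment

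We pass a defect by surrounding it with a thin kite. The loss in the next lemma is *multiplicative* in $s$, which is what preserves the order $1/\lambda$ across all scales.

**Lemma A.2.** *Let $v,w$ be orthonormal, and let $x=o-av$, $y=o+bv$ and $z_\pm=o\pm\tau_\pm w$, where $a,b>0$ and $0<\tau_\pm\le\alpha\min\{a,b\}$. Suppose that $s>0$ and $\eta\doteq\alpha(1+s)\le1/4$. If the five pairs $(x,z_\pm)$, $(z_\pm,y)$, $(z_-,z_+)$ are $s$-aligned for $u$, then*

$$|w^\top(u(y)-u(x))|\le s(1+4\eta)\,v^\top(u(y)-u(x)).$$

*Proof.* Let $g\in\Gamma_s(v+\xi w)$ with $|\xi|\le\alpha$, and put $e\doteq g^\top(w-\xi v)$. Then $|e|\le s\,g^\top(v+\xi w)=s((1+\xi^2)g^\top v+\xi e)$. It follows that

$$g^\top v\ge0,\qquad|g^\top w-\xi g^\top v|\le s'g^\top v,\qquad s'\doteq s\frac{1+\alpha^2}{1-s\alpha}\le s\big(1+\tfrac43\eta\big).\tag{3}$$

Let $(A,T)$ and $(A_\pm,T_\pm)$ be the $(v,w)$-components of $u(y)-u(x)$ and $u(z_\pm)-u(x)$. Applying (3) to the four sides gives $0\le A_\pm\le A$, $|T_\pm|\le(\alpha+s')A$, and

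$$\Big|T\mp\tau_\pm\Big(\frac{A_\pm}a-\frac{A-A_\pm}b\Big)\Big|\le s'A.$$

Average these two relations with weights $\tau_\mp/(\tau_++\tau_-)$ to get

$$|T|\le s'A+\frac{\tau_+\tau_-}{\tau_++\tau_-}\Big(\frac1a+\frac1b\Big)|A_+-A_-|\le s'A+\alpha|A_+-A_-|.$$

The fifth pair gives $|A_+-A_-|\le s(T_+-T_-)\le2s(\alpha+s')A$. Finally, $2\alpha(\alpha+s')\le\frac83\eta$. □

Call $x$ *$j$-clean* if $\operatorname{dist}(x,\mathcal I_i)\ge\rho_i$ for all $i<j$.

**Lemma A.3.** *Every segment of length $r_j$ contains a point $x$ with $\operatorname{dist}(x,\mathcal I_i)\ge2\rho_i$ for all $i<j$.*

*Proof.* The case $j=0$ is trivial. In a segment of length $r_{j+1}$, take a subsegment of length $R_j/2$. By (I1) it meets at most one ball $\mathsf B(z,2\rho_j)$ with $z\in\mathcal I_j$. So it has a subsegment of length $(R_j/2-4\rho_j)/2\ge r_j$ avoiding all these balls. Apply the induction hypothesis to that subsegment. □

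**Lemma A.4.** *Let $u:\Omega\to\mathbb R^d$, $s>0$, $m\ge2000(1+s)$ and $\mathcal D_J=\emptyset$. Suppose that $(x,y)$ is $s$-aligned whenever $\|x-y\|\ge r_0$ and $\operatorname{dist}([x,y],\mathcal D_0\cup\Omega^c)\ge r_0$. Then any two $J$-clean points at distance at least $r_J$ from each other and from $\Omega^c$ are $2s$-aligned.*

*Proof.* Put $s_0\doteq s$ and $s_{j+1}\doteq s_j(1+2^{-j}/5)$, so that $s_j\le2s$. We prove by induction:

> $(H_j)$ If $x,y$ are $j$-clean, $\|x-y\|\ge r_j$ and $\operatorname{dist}([x,y],\mathcal D_j\cup\Omega^c)\ge r_j$, then $(x,y)$ is $s_j$-aligned.

Here $(H_0)$ is the hypothesis, and $(H_J)$ gives the conclusion because $\Omega$ is convex.

Let $x,y$ satisfy the assumptions of $(H_{j+1})$, and let $v$ be the unit vector from $x$ to $y$. By (I2), $(H_j)$ applies to every segment that has length at least $r_j$ and $j$-clean endpoints, lies within $\rho_j$ of $[x,y]$, and keeps distance at least $2r_j$ from $\mathcal I_j$.

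For each $z\in\mathcal I_j$ with $\operatorname{dist}(z,[x,y])<2r_j$, let $z'$ be the nearest point of $[x,y]$. It is at distance at least $\rho_j-2r_j$ from $x$ and $y$. By Lemma A.3, choose $j$-clean points $x_z\in[x,z']$ and $y_z\in[z',y]$ whose distances from $z'$ lie in $[\rho_j/2,\rho_j/2+r_j]$. By (I1), the pieces $[x_z,y_z]$ are disjoint. The remaining pieces of $[x,y]$ have length at least $r_j$ and distance at least $2r_j$ from $\mathcal I_j$, so their endpoints are $s_j$-aligned. By additivity, it remains to treat each pair $(x_z,y_z)$.

Fix a unit vector $w\perp v$, and put $o\doteq z'+10r_jv$. Choose $j$-clean points $z_\pm=o\pm\tau_\pm w$ with $\tau_\pm\in[10r_j,11r_j]$. The segments $[x_z,z_\pm]$ have slope at most one relative to $v$, and they pass $z'$ at height at least $9r_j$. The segments $[z_\pm,y_z]$ and $[z_-,z_+]$ lie in the halfspace $v^\top(\cdot-z')\ge10r_j$. All five are thus at distance at least $4r_j$ from $z'$, and at least $2r_j$ from $z$. They lie within $11r_j$ of $[x,y]$ and inside $\mathsf B(z,\rho_j)$, so by (I1) they also keep distance $2r_j$ from the rest of $\mathcal I_j$.

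Hence $(H_j)$ applies to all five segments. Use Lemma A.2 with $\alpha=44/m_j$, for which $\alpha(1+s_j)\le2^{-j}/20$. Since $w$ was arbitrary, $(x_z,y_z)$ is $s_{j+1}$-aligned. □

### A.3 Proof of Theorem 3.1

Take $\lambda'\doteq\lambda_n/2$. Then $N\le n-K$ with probability at least $1-e^{-c(n-K)}$, so it suffices to work in the Poisson model.

We will test each site $z$ with $U\doteq\mathsf B(z,5d)\subset\Omega$, and call it defective if it fails. Untested sites are not defective. Any point at distance at least $r_0$ from $\mathcal D_0\cup\Omega^c$ is then within $\sqrt d/2$ of a site that passed.

In each of two cases we give a test that meets the assumption of Lemma A.1 and guarantees a center in $U$. For every compatible family we then give a field $u$, with $u(Z_k)=g_k$, that meets the assumption of Lemma A.4. The tests do not depend on the family.

**Case $\lambda'\ge\lambda_0$, for a large constant $\lambda_0$:** Take $m=4000$. The test has three conditions, with parameters $\theta,\epsilon\in(0,1]$. The first two are:

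* **(T1)** Every open unit ball in $U$ contains a center.
* **(T2)** There are at most $1/\theta$ centers in $U$. Any $d+1$ of them span a simplex of volume at least $\theta$, and the others are at distance at least $\theta$ from its circumsphere.

Condition (T1) fails with probability at most $Ce^{-ct}$. Fix $t$ so that this is at most $c_dm^{-4d}/3$. The centers in $U$ can be realized as a subset of a homogeneous Poisson process of intensity $tp_+$. That process is almost surely finite and in general position, and (T2) passes to subsets. So we can fix $\theta$ such that (T2) also fails with probability at most $c_dm^{-4d}/3$.

Assume (T1) and (T2). Call a Delaunay simplex *local* if its closed circumball has radius less than one and meets $\mathsf B(z,\sqrt d)$. The local simplices are determined by the centers in $U$. Every $x\in\mathsf B(z,\sqrt d)$ lies in a local simplex. Otherwise $x$ would lie in the closure of an empty open halfspace, or of an empty open ball of radius at least one, contradicting (T1).

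Consider a local simplex with circumcenter $o$, and one of its edges $Z_kZ_l$. Let $\xi$ be the unit vector such that $\xi^\top(Z_k-Z_l)=0$ and $\xi^\top(Z_k-Z_i)$ takes a common positive value $\gamma$ at all other vertices $Z_i$. The simplex has diameter at most two and volume at least $\theta$, so $\gamma\ge c\theta$. Put $y\doteq o+\theta\xi/4$ and $\rho\doteq c\theta^2$, with $c$ small. Every $x\in\mathsf B(y,2\sqrt d\rho)$ satisfies $\|x-o\|<\theta/2$ and

$$\|x-Z_i\|^2-\|x-Z_k\|^2=2(x-o)^\top(Z_k-Z_i)>0$$

for the other vertices $Z_i$. By (T2), the nearest center to $x$ is therefore $Z_k$ or $Z_l$.

Choose an orthonormal basis with $e_d$ in the direction of $Z_k-Z_l$. For $\varsigma\in\{\pm1\}^d$, define the box

$$W_\varsigma\doteq\Big\{y+\sum_{i=1}^d\varsigma_i\tau_ie_i:\ \tau_1,\dots,\tau_{d-1}\in[\rho,2\rho],\ \tau_d\in(0,\epsilon\rho]\Big\}.$$

Its points are nearest to $Z_k$ if $\varsigma_d=1$, and to $Z_l$ otherwise. The last condition is:

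* **(T3)** For every edge of every local simplex, each of these boxes contains a satellite.

Given centers satisfying (T1) and (T2), this fails with probability at most $C\theta^{-d-1}\exp(-\lambda'tp_-\epsilon\rho^d)$. This is at most $c_dm^{-4d}/3$ if $\epsilon=C/\lambda'$ with a large enough $C$.

Suppose the test is passed, take a compatible family, and put $g\doteq g_k-g_l$. Compatibility at the two centers gives $g^\top e_d\ge0$. Choose $\varsigma$ with $\varsigma_d=1$ and $\varsigma_ig^\top e_i\le0$ for $i<d$. Compatibility at satellites $x_+\in W_\varsigma$ and $x_-\in W_{-\varsigma}$ gives

$$0\le g^\top(x_+-x_-)\le-2\rho\sum_{i<d}|g^\top e_i|+2\epsilon\rho\,g^\top e_d.$$

Hence $g_k-g_l\in\Gamma_\epsilon(Z_k-Z_l)$ for every edge of a local simplex.

Let $u$ interpolate the values $g_k$ affinely on the Delaunay simplices, and extend it arbitrarily to $\Omega$. On a local simplex, let $M$ be its linear part. Lemma 4.1, applied to the vertices, and the volume bound give $\|M-aI\|\le C\epsilon\|M\|$ for some $a\ge0$. If $\lambda_0$ is large, it follows that $Mv\in\Gamma_s(v)$ for all $v\ne0$, where $s=C/\lambda'\le1$. A segment at distance at least $r_0$ from $\mathcal D_0\cup\Omega^c$ splits into finitely many pieces lying in such simplices. By additivity, its endpoints are $s$-aligned.

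**Case $\lambda'<\lambda_0$:** Put $\beta\doteq\min\{\lambda',1\}$ and

$$b\doteq b_*\beta^{d+2},\qquad t\doteq b^{-d},\qquad s\doteq2/b,\qquad m\doteq2000(1+s),$$

where $b_*\le1/4$ is a small constant. Fix $A=A(d)\ge1$ and disjoint unit balls $V_0,\dots,V_d\subset\mathsf B(0,A)$ such that the convex hull of any choice of one point from each contains $\mathsf B(0,2)$. We require $4Ab_*\le1$.

Call $y\in\mathsf B(z,2d)$ *solid* if $\mathsf B(y,4Ab)$ contains exactly one center, that center lies in $\mathsf B(y,b)$, and each $y+bV_i$ contains a satellite. This has probability at least $c\beta^{d+1}$. These satellites all belong to one cell, so every compatible family makes $h=\max_k\ell_k$ affine on $\mathsf B(y,2b)$.

Take a $b$-net of $\mathsf B(z,2d)$ with at most $Cb^{-d}$ points. On each segment of length at least $1/2$ between net points, mark at least $c/b$ points spaced $8Ab$ apart. Their solidity events are independent. The site passes if each such segment has a solid marked point. The failure probability is at most

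$$Cb^{-2d}\exp(-c\beta^{d+1}/b)\le Cb^{-2d}\exp(-cb^{-1/(d+2)})\le c_dm^{-4d},$$

provided $b_*$ is small enough.

Let $u$ be a selection of subgradients of $h$ with $u(Z_k)=g_k$. Cut a segment as in Lemma A.4 into pieces with lengths in $[1,2]$. Each piece lies in $\mathsf B(z,2d)$ for a site that passed. It therefore contains a point $y$ within distance $b$ of a solid point, and $h$ is affine on $\mathsf B(y,b)$.

Let $x$ be an endpoint of the piece, and put $g\doteq u(x)-u(y)$. Monotonicity of subgradients gives $g^\top(x-y')\ge0$ for all $y'\in\mathsf B(y,b)$, that is, $b\|g\|\le g^\top(x-y)$. Since $\|x-y\|\le2$, the pair $(x,y)$ is $s$-aligned. Additivity gives the assumption of Lemma A.4.

**Conclusion:** In both cases $2s\le\bar s(\lambda_n)$ for a suitable $C_1$, and $t,m$ stay bounded because $\liminf\lambda_n>0$. Suppose that $\mathcal D_J=\emptyset$.

Take any point at distance at least $3r_J$ from $\Omega^c$. Lemma A.3 provides a point $x$ within $r_J$ of it with $\operatorname{dist}(x,\mathcal I_i)\ge2\rho_i$ for all $i<J$. By (I2), $x$ is at distance at least $r_0$ from $\mathcal D_0$. Its nearest site passed the test, so there is a center within $r_0$ of $x$. This center is $J$-clean and at distance at least $r_J$ from $\Omega^c$.

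Let $\mathcal S$ be a maximal $r_J$-separated set of centers with these two properties. Every point of $\Omega$ is within $Cr_J$ of $\mathcal S$, and Lemma A.4 applies to all pairs in $\mathcal S$. Undoing the dilation gives $\delta_n=Cr_J/\Lambda=K^{-1/d+o(1)}$. The total failure probability is at most $CK^{-3/2}+e^{-c(n-K)}\le1/K$ for large $n$. □

### A.4 Proof of Lemma 4.3

We use the following extension theorem (Azagra et al., 2018, Theorem 2.4). Let $E\subset\mathbb R^d$, $M>0$, $\phi:E\to\mathbb R$ and $G:E\to\mathbb R^d$ satisfy

$$\phi(x)-\phi(y)-G(y)^\top(x-y)\ge\frac{\|G(x)-G(y)\|^2}{2M}\qquad\text{for all }x,y\in E.\tag{4}$$

Then some convex function on $\mathbb R^d$ with $M$-Lipschitz gradient has values $\phi$ and gradients $G$ on $E$. Hessian bounds below are understood in the distributional sense.

**Lemma A.5.** *Let $\alpha I\preceq\nabla^2F\preceq\beta I$ on $\mathsf B(z,6R)$, where $0\le\alpha<\beta$. Let $0<r\le R/2$ and $\eta\doteq24r/R$. Then $F$ can be changed inside $\mathsf B(z,R)$ so that it becomes a paraboloid on $\mathsf B(z,r)$ and satisfies, on $\mathsf B(z,6R)$,*

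$$(\alpha-\eta(\beta-\alpha))I\preceq\nabla^2F\preceq(\beta+\eta(\beta-\alpha))I.$$

*Proof.* After translating, subtracting a paraboloid and dividing by $\beta-\alpha$, we may assume that $z=0$, $\alpha=0$, $\beta=1$, $F(0)=0$ and $\nabla F(0)=0$. Let $(\phi,G)$ be zero on $\mathsf B(0,r)$ and equal to $(F,\nabla F)$ on the annulus $R\le\|x\|<2R$. For two points $x,y$ of these sets, put

$$e\doteq x-y,\quad g\doteq G(x)-G(y),\quad D\doteq\phi(x)-\phi(y)-G(y)^\top e,\quad \Delta\doteq2D-\|g\|^2.$$

For the unmodified data $(F,\nabla F)$ we have $\Delta\ge0$ throughout $\mathsf B(0,2R)$. Indeed, $x-g\in\mathsf B(0,6R)$, and at that point $F$ minus its tangent plane at $y$ lies between $0$ and $D-\|g\|^2/2$. So $\Delta\ge0$ if both points lie in the annulus, and clearly $\Delta=0$ if both lie in $\mathsf B(0,r)$.

For a mixed pair, $\|e\|\ge R/2\ge r$. The value and gradient at the inner point differ from those of $F$ by at most $r^2/2$ and $r$. Hence

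$$\Delta\ge-2r^2-4r\|e\|\ge-\eta\|e\|^2/2.$$

For all pairs, therefore,

$$(1+2\eta)(2D+\eta\|e\|^2)-\|g+\eta e\|^2=(1+2\eta)\big(\Delta+\tfrac\eta2\|e\|^2\big)+2\eta\|g-e/2\|^2\ge0.$$

This is (4) for $(\phi+\eta\|x\|^2/2,\ G+\eta x)$ with $M=1+2\eta$. Extend these data, subtract $\eta\|x\|^2/2$, and glue the result to $F$ along the annulus. □

**Smoothing:** Place the midpoint of $\mathbb X$ at the origin. For $f\in\mathcal C$ and a mollifier $\varphi$ of radius $\epsilon^2$, consider

$$x\mapsto(1-\epsilon)(f*\varphi)((1-\epsilon)x)+\epsilon^2\|x\|^2.$$

For small $\epsilon$, this function is smooth on a larger box, has a positive definite Hessian, and satisfies the bounds $B$ and $L$ strictly. It converges uniformly to $f$ as $\epsilon\to0$. Its condition number is finite, which proves the density claim. The condition number is also at most $\kappa(f)$, because $\Gamma_s(v)$ is a closed convex cone containing $v$. So we may assume that $f$ itself has these properties.

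**Defects:** Write $\kappa\doteq\underline\kappa(\lambda)=1+\sigma$ and $\sigma_1\doteq\min\{\sigma,1\}$. The definition of $\underline\kappa$ gives

$$\lambda\sigma_1\kappa^{2d+1}\le2^{2d+1}c_0.\tag{5}$$

Take $m\doteq100\sqrt\kappa$ and $\lambda'\doteq4\lambda$. Then $N\ge n-K$ with probability tending to one, so again it suffices to work in the Poisson model.

Let $d_1(x)\le d_2(x)$ be the distances from $x$ to its two nearest centers. Call a satellite $x$ *ambiguous* if $d_1(x)\le1$ and either $\sigma>1$ or $d_2(x)<\kappa d_1(x)$. Declare a site $z$ defective if $\mathsf B(z,\sqrt d)$ contains an ambiguous satellite, or if some $y\in\Omega\cap\mathsf B(z,\sqrt d+1)$ has $d_1(y)\ge1$.

For $x\in\Omega$ and $r\le1$ we have $\mathbb P\{d_1(x)>r\}\le e^{-ctr^d}$. Thus $\mathbb E[t\,d_1(x)^d;\,d_1(x)\le1]\le C$. If $\sigma\le1$, the conditional probability of $d_2(x)<\kappa d_1(x)$ given $d_1(x)$ is at most $C\sigma t\,d_1(x)^d$. Counting ambiguous satellites in expectation, and using a $1/2$-net for the second kind of defect, we get

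$$\mathbb P\{z\text{ is defective}\}\le C\lambda t\sigma_1+Ce^{-ct}.$$

Choose $t=C\kappa$ with $C$ large, and then choose $c_0$ small. By (5), this probability is at most $c_dm^{-4d}$. By Lemma A.1 we may assume that $\mathcal D_J=\emptyset$.

**Modification:** From here on, constants in $O(\cdot)$ may depend on $f$ and $\lambda$. Let $F_J(x)\doteq\Lambda^2f(x/\Lambda)$, and let $a(x)>0$ be the smallest eigenvalue of its Hessian. For large $n$, $F_J$ is defined on the $r_J$-neighborhood of $\Omega$, and $\ln a$ is $O(1/\Lambda)$-Lipschitz there.

For $j=J-1,\dots,0$, we construct $F_j$ that is a paraboloid on each ball $\mathsf B(x,r_0)$ with $x\in\mathcal D_j$, and that satisfies

$$(1-\eta_j)a(x)I\preceq\nabla^2F_j(x)\preceq(\kappa+\eta_j)a(x)I,\qquad\eta_j\le\sigma_1/4.\tag{6}$$

Both properties hold for $F_J$ with $\eta_J=0$. To obtain $F_j$, apply Lemma A.5 to $F_{j+1}$ at each $z\in\mathcal I_j$, with $r=2r_j$ and $R=R_j/12$. The balls $\mathsf B(z,6R)$ are disjoint by (I1). By (I2), each ball $\mathsf B(x,r_0)$ with $x\in\mathcal D_j$ either lies in some $\mathsf B(z,2r_j)$, or was treated earlier and is left unchanged. The Hessian bounds hold with

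$$\eta_j=\eta_{j+1}+576(\sigma+2\eta_{j+1})/m_j^2+O(r_J/\Lambda).$$

As long as $\eta_{j+1}\le\sigma_1/4$, the middle terms sum to at most $1152\sigma/m^2\le\sigma_1/8$. The last terms sum to $O(Jr_J/\Lambda)=o(1)$. So (6) persists for large $n$. Put $F\doteq F_0$.

**Compatibility:** Let $\ell_k$ be the tangent plane of $F$ at $Z_k$. The constraints hold at the centers because $F$ is convex. For a satellite $x$, with $v_k$ the unit vector from $x$ to $Z_k$,

$$F(x)-\ell_k(x)=\int_0^{\|Z_k-x\|}\tau\,\partial_\tau^2F(x+\tau v_k)\,d\tau.\tag{7}$$

The integrand is nonnegative, and the segment of integration lies in $\Omega$. We must show that the nearest center minimizes (7). Write $d_1=d_1(x)$.

Suppose first that $x$ is ambiguous or that $d_1>1$. We claim that $F$ is a paraboloid near every $y\in\Omega\cap\mathsf B(x,d_1)$. For ambiguous $x$, this whole set is within $r_0$ of a defective site. If $d_1>1$, some $y'\in[x,y]$ has $\|y'-y\|\le1$ and $d_1(y')\ge1$, so the site nearest to $y$ is defective. This proves the claim. By connectedness, $\nabla^2F=\alpha I$ on $\Omega\cap\mathsf B(x,d_1)$ for a single $\alpha$. So (7) equals $\alpha d_1^2/2$ for the nearest center, and is at least that large for all others.

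In the remaining case, $\sigma\le1$, $d_1\le1$ and $d_2(x)\ge\kappa d_1$. Since

$$\frac{\kappa+\sigma/4}{1-\sigma/4}\le1+2\sigma<\kappa^2,$$

(6) gives $\alpha I\preceq\nabla^2F\preceq\kappa^2\alpha I$ on $\mathsf B(x,2)$ for some $\alpha>0$, once $n$ is large. Then (7) is at most $\kappa^2\alpha d_1^2/2$ for the nearest center. For any other center, integrating only up to $\kappa d_1$ gives at least the same value. The family is therefore compatible.

**Approximation:** Step $j$ changes the function on disjoint balls of radius $R_j/12$, and all Hessians are bounded. So it changes gradients by $O(R_j)$ and values by $O(R_j^2)$. Since $r_J/\Lambda\to0$, the function $\Lambda^{-2}F(\Lambda\,\cdot)$ converges to $f$ in $C^1(\mathbb X)$.

With probability tending to one, the centers are $o(1)$-dense in the original scale. The maximum $h$ of the rescaled tangent planes then converges uniformly to $f$. Because $f$ satisfies the bounds $B$ and $L$ strictly, $h\in\mathcal F_n$ for large $n$. □
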